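# Sequential Oracles for Pomset Recognizers: Recognizability Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pomset recognizers are finite algebraic models of concurrent programs that can be inferred by active learning. A sequential system with language $K$ can answer a query on a series-parallel pomset by running its linearizations. The language being taught is then the *lift* of $K$: the set of pomsets with a linearization in $K$. We ask whether one can tell, from a finite automaton for $K$, that there is a recognizer to be learnt. We show that 1. this problem is undecidable, even over two letters and even if $K$ lists the violations of a first-order safety property, 2. when the lift is recognizable, no computable function of the automaton's size bounds the size of its recognizer, and 3. the problem is undecidable for $\exists^*\forall^*$ sentences with order and successor, but decidable for both $\exists^*\forall^*$ and $\forall^*\exists^*$ sentences with order alone.

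## 1 Introduction

A monitor observes a program one event at a time, even when the program is concurrent. If two threads perform $ab$ and $c$, their execution is the pomset $ab\parallel c$, and the monitor reads one of the *linearizations* $abc$, $acb$, $cab$. If $K$ is the set of words on which the monitor raises an alarm, the faulty executions are the pomsets with some linearization in $K$. We call this set the *lift* $\Diamond K$ of $K$.

*Pomset recognizers* (PRs) are finite algebras that accept series-parallel pomsets. They can be learnt from membership and equivalence queries, by the algorithm of van Heerdt et al. [8] or by the algorithm $PL^\lambda$ of Pommellet et al. [14]. The latter article closes on the difficulty of building an oracle for pomset queries, and warns that forwarding linearizations to a sequential oracle may be expensive.

There is an issue that comes before cost. The termination proof of $PL^\lambda$ needs a recognizable target, and the test suites of [14] need a bound on its size. Yet the lift of $(ab)^*$ is not recognizable, while that of the larger language $(ab)^*\cup\{a,b\}^*aa\{a,b\}^*$ is. Hence our question:

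> *Given a deterministic finite automaton (DFA) for $K$, can one decide whether $\Diamond K$ has a PR, or at least bound the size of that PR when it exists?*

Both answers are negative. Our contributions are the following:

**Undecidability over two letters.** Recognizability of $\Diamond K$ is complete for the recursively enumerable (r.e.) sets, already for languages $K=\Sigma^*F\Sigma^*$ over $\Sigma=\{0,1\}$. Undecidability persists if PRs are replaced by the more expressive pomset automata.

**A non-recursive trade-off.** The size of the minimal PR of a recognizable lift has no computable bound in the size of the DFA.

**Consequences for learning.** Every DFA yields a computable teacher for its lift, but it is undecidable whether $PL^\lambda$ terminates against this teacher.

**A logical boundary.** Our languages are defined by $\exists^*\forall^*$ sentences with order and successor. Without successor, the problem is decidable for both prefixes with two quantifier blocks.

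### 1.1 Related works

*Linearizations in a regular language.* Amarilli and Paperman [2] study the complexity of deciding whether a labelled partial order has a linearization in a fixed regular language; the two languages above come from their article. Kappé et al. [10] prove that universality and rationality are undecidable for pomset automata, which have context-free power even on words. Our input is only a DFA. We know of no published work on deciding the recognizability of its lift.

*Traces.* The closest result is due to Sakarovitch [15]: regularity of the trace closure of a regular language is decidable if and only if the reflexive closure of the independence relation is transitive. That problem is thus decidable over two letters. Its undecidability over larger alphabets does not transfer directly to lifts. In a trace, the letters determine which events are concurrent, whereas a pomset may distribute letters among threads arbitrarily and may freeze any part of a schedule. Our Lemma 1 adapts Hashiguchi's finite rank argument [7] for traces.

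*Tilings on a line.* Section 3 shows that it is undecidable whether two long words can avoid a regular set of interleavings. Up to presentation, this is the linear sampling theorem of Aanderaa and Lewis [1]; see also Jeandel and Vanier [9]. The word that stores a tiling by means of two primes is the one used by Greenfeld and Tao [6]. We claim no novelty for that result or that word, and give a short proof in the exact form we need. The new step is Section 4, which passes from two threads on separate alphabets to *all* pomsets on a shared binary alphabet.

## 2 Preliminary Definitions

### 2.1 Pomsets and recognizers

The set $\mathrm{SP}(\Sigma)$ of *series-parallel pomsets* (from now on, pomsets) is freely generated from $\Sigma$ by an associative product $\cdot$ and an associative, commutative product $\parallel$, with common unit $\varepsilon$. Words are the pomsets built without $\parallel$. We also view a pomset as a labelled partial order of *events*.

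A *PR* is a finite algebra satisfying the same laws, together with a morphism from $\mathrm{SP}(\Sigma)$ to it and a set of accepting elements. Its elements are called *states*, and its language is said to be *recognizable*. A *context* $c$ is a pomset with one hole $\square$, and $c[P]$ is obtained by filling the hole with $P$. For a pomset language $L$, we write $P\sim_L Q$ if $c[P]\in L\iff c[Q]\in L$ for all $c$.

**Theorem 1 ([11]).** *$L$ is recognizable if and only if $\sim_L$ has finite index.*

**Definition 1 (Rows).** The *row* of a word $v\in\Sigma^+$ in $L$ is $\{u\in\Sigma^+\mid u\parallel v\in L\}$.

A pomset language is *context-free* if it is generated by a finite grammar whose rules have right-hand sides $\varepsilon$, $a$, $Y$, $Y\cdot Z$ or $Y\parallel Z$. These are the languages of finite pomset automata [10].

**Property 1.** *The language of a PR with $r$ states has at most $r$ distinct rows. A context-free language has finitely many.*

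*Proof.* In a PR, the row of $v$ depends only on the state of $v$. For a grammar, take a derivation tree of $u\parallel v$ and a lowest node that yields the whole pomset. Its rule must be $X\to Y\parallel Z$, with children yielding $u$ and $v$. So the row of $v$ depends only on the set of nonterminals that derive $v$. ∎

### 2.2 Lifts

Let $\pi(P)\subseteq\Sigma^*$ be the set of words read along the total orders that extend $P$.

**Definition 2 (Lift).** The *lift* of $K\subseteq\Sigma^*$ is $\Diamond K=\{P\in\mathrm{SP}(\Sigma)\mid\pi(P)\cap K\neq\emptyset\}$.

The pomsets *all* of whose linearizations lie in $S$ form the complement of $\Diamond(\Sigma^*\setminus S)$. Our results on recognizability therefore apply to this universal reading as well.

A *shuffle* of two words $u,v$ is an element of $\pi(u\parallel v)$. It is a *$k$-shuffle* if it can be written $u_1v_1\cdots u_kv_k$ with $u=u_1\cdots u_k$ and $v=v_1\cdots v_k$, where pieces may be empty. If $\min(|u|,|v|)\le N$, every shuffle is an $(N+1)$-shuffle.

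**Definition 3 (Production).** A pair of words $(u,v)$ *produces* $f$ if $f$ is a shuffle of a factor of $u$ and a factor of $v$. It *avoids* a language $F$ if it produces no word of $F$.

Thus $u\parallel v\in\Diamond(\Sigma^*F\Sigma^*)$ if and only if $(u,v)$ produces a word of $F$.

**Lemma 1.** *Let $K$ be regular and $k\ge1$. Assume that for all words $x,y,u,v$, if $xwy\in K$ for some shuffle $w$ of $u$ and $v$, then this holds for some $k$-shuffle. Then $\Diamond K$ is recognizable.*

*Proof.* Let $\eta$ be the syntactic morphism of $K$. The *profile* of $P$ is the set of tuples $(\eta(u_1),\dots,\eta(u_k))$ such that $u_1\cdots u_k\in\pi(P)$. By Theorem 1, it suffices to show that non-empty pomsets $P,Q$ with the same profile are equivalent.

Take a linearization of $c[P]$ in $K$. Write it $xwy$, where $w$ runs from the first to the last event of $P$. Then $w$ is a shuffle of some $u\in\pi(P)$ and of a word $v$ whose events are all concurrent with the hole. By assumption, some word $xu_1v_1\cdots u_kv_ky$ built from a $k$-shuffle is in $K$. Choose $u'_1\cdots u'_k\in\pi(Q)$ with $\eta(u'_i)=\eta(u_i)$. Then $xu'_1v_1\cdots u'_kv_ky$ belongs to $K\cap\pi(c[Q])$. ∎

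*Example 1.* We have $a^i\parallel b^j\in\Diamond(ab)^*$ if and only if $i=j$, so this lift has infinitely many rows.

Now let $K=(ab)^*\cup\{a,b\}^*aa\{a,b\}^*$. If $xwy$ contains $aa$, a few pieces suffice to keep that occurrence. If $xwy\in(ab)^*$ and $|u|,|v|\ge3$, then either both $u$ and $v$ contain $a$, or one of them contains $aa$. In both cases a $2$-shuffle contains $aa$. By Lemma 1, $\Diamond K$ is recognizable. Intuitively, threads that could be used to count can also produce a short pattern, which makes counting irrelevant.

### 2.3 Tile systems

A *tile system* is a finite set $T$ with two relations $C_{11},C_{13}\subseteq T^2$; the indices are the primes used in Section 3. It *tiles the square of side $D$* if there is a map $\theta\colon\{0,\dots,D-1\}^2\to T$ such that
$$(\theta(m,n),\theta(m+1,n))\in C_{11}\quad\text{and}\quad(\theta(m,n),\theta(m,n+1))\in C_{13}$$
whenever these values are defined. By compactness, tiling all squares is equivalent to tiling the plane.

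**Theorem 2 (Berger [3]).** *The set of tile systems that fail to tile some square is r.e.-complete.*

## 3 Encoding Tilings in Two Threads

Let $\bar A$ be a disjoint copy of an alphabet $A$. The *dual* $\bar w$ of a word over $A\cup\bar A$ exchanges barred and unbarred letters.

**Definition 4 (Unavoidability).** A language $W\subseteq(A\cup\bar A)^*$ is *unavoidable* if there is an $n\ge1$ such that no pair $(s,\bar t)$ with $s,t\in A^n$ avoids $W$. We call $n$ a *threshold*.

### 3.1 The intended word

From now on, $p$ and $q$ range over $\{11,13\}$ and may be equal. For an integer $i\ne0$, let $\nu_p(i)$ be its $p$-adic valuation, and let $f_p(i)\in\{1,\dots,p-1\}$ be the residue of $i/p^{\nu_p(i)}$ modulo $p$. The map $f_p$ is multiplicative modulo $p$. If $p^n\nmid i$, then $f_p(i)$ depends only on $i$ modulo $p^n$.

Given $T$, let $A=\mathbb Z/143\mathbb Z\times\{1,\dots,10\}\times\{1,\dots,12\}\times T$. The components of a letter $a$ are its *clock* $\kappa(a)$, its *digits* $d_{11}(a)$ and $d_{13}(a)$, and its *tile* $\tau(a)$. A tiling $\theta$ is stored in the word whose $i$-th letter is
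$$X_i=\big(i\bmod143,\ f_{11}(i),\ f_{13}(i),\ \theta(\nu_{11}(i),\nu_{13}(i))\big).$$
Multiplying a position by $11$ moves one step horizontally in the tiling, and multiplying it by $13$ moves one step vertically.

### 3.2 Forbidden interleavings

**Definition 5 (Comparisons).** A *$q$-comparison* is a word of $(A\bar A^q)^+$ whose first barred letter has a clock divisible by $q$. Its *blocks* $a\bar b_1\cdots\bar b_q$ are numbered from $0$. The *$p$-column* of a block is
$$\big(d_p(a),\ d_p(b_1)\,f_p(q)^{-1}\bmod p\big).$$
The block is a *$p$-mismatch* if these two entries differ. The comparison is *$p$-level* if block $0$ is a $p$-mismatch and the first two $p$-mismatches have columns $(\alpha,\beta)$ and $(\alpha+1,\beta+1)$, with $2\le\alpha,\beta\le p-3$.

A tuple $(e_0,e_1,e_2,e_3)$ is a *$p$-progression* if there is an $e$ such that $e_r\equiv e+r\pmod p$ whenever $e+r\not\equiv0\pmod p$. The language $W_T$ consists of the following words and their duals:

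- **(W1)** The words $ab\in A^2$ with $\kappa(b)\ne\kappa(a)+1$, and the letters $a$ with $\kappa(a)\bmod p\notin\{0,d_p(a)\}$ for some $p$.
- **(W2)** The $p$-comparisons with exactly four $p$-mismatches, whose columns are $(\alpha+r,e_r)$ for $r=0,\dots,3$ in this order, where $2\le\alpha\le p-5$ and $(e_0,\dots,e_3)$ is not a $p$-progression.
- **(W3)** The $q$-comparisons that are both $11$-level and $13$-level, and begin with letters $a\bar b$ such that $(\tau(a),\tau(b))\notin C_q$.

**Theorem 3.** *If $T$ tiles the square of side $D$, then $(s,\bar s)$ avoids $W_T$ for some $s\in A^D$. If $T$ fails to tile some square, then $W_T$ is unavoidable.*

The proof is in Appendix A. Intuitively, (W2) uses the digits already known in one thread to force one more level of digits in the other. Once the digits are known, being level certifies that two positions store adjacent tiles, which (W3) then checks.

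## 4 A Reduction to Binary Safety Properties

We now reproduce the mechanism of Example 1, with $W_T$ in the role of $aa$.

### 4.1 Adding a counting pattern

Let $B=A\cup\{\#\}$ and $M=\#A^*\#A^*\#$. Over $B\cup\bar B$, we define
$$W'_T=W_T\ \cup\ M\ \cup\ \bar M\ \cup\ \#(A\bar A)^*\#.$$

**Lemma 2.** *If $W_T$ is unavoidable over $A$, then $W'_T$ is unavoidable over $B$. If $s\in A^D$ and $(s,\bar s)$ avoids $W_T$, and $s_i$ denotes the prefix of $s$ of length $i$, then $(\#s_i\#,\bar s_j)$ produces a word of $W'_T$ if and only if $i\le j$.*

*Proof.* Let $n$ be a threshold for $W_T$. A word of $B^{3n}$ has a factor in $M$ or a factor in $A^n$, so $3n$ is a threshold for $W'_T$. The only words of $W'_T$ that $(\#s_i\#,\bar s_j)$ can produce lie in $\#(A\bar A)^*\#$. Such a word uses all of $s_i$ and exactly $i$ letters of $\bar s_j$. ∎

### 4.2 The binary encoding

Unavoidability only concerns one thread over $B$ running against one thread over $\bar B$. The encoding must deal with every other way of splitting a word, although letters no longer show which thread they come from.

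Let $\Gamma=B\cup\{\flat\}$ and $\lambda=4|\Gamma|$. Fix a bijection $\ell$ from $\Gamma$ to the even numbers $\{\lambda/2+2,\lambda/2+4,\dots,\lambda\}$ with $\ell(\flat)=\lambda$. The *dual* of a binary word exchanges $0$ and $1$. We define morphisms that commute with duality by setting, for $\gamma\in\Gamma$ and $b\in B$,
$$\varphi(\gamma)=0^{\ell(\gamma)}1,\qquad\mathrm{pad}(b)=\flat^6\,b\,\flat,\qquad\psi=\varphi\circ\mathrm{pad}.$$
In particular, $\varphi(\bar\gamma)=1^{\ell(\gamma)}0$. The words $\psi(b)$ and $\psi(\bar b)$ are the *code words*. The finite set $G$ of *guards* consists of the following words and their duals:

- **(G1)** $0^{\lambda+2}$.
- **(G2)** $0^{\lambda+1}1^{j+1}0^{\lambda+1}$, for $1\le j\le\lambda$ and $j\notin\ell(\Gamma)$.
- **(G3)** $\varphi(\gamma g\gamma')$, where $\gamma,\gamma'\in\Gamma$, and $g=\flat^8$ or $g\in B\flat^jB$ with $0\le j\le6$.

Finally, with $\Sigma=\{0,1\}$, we let
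$$F_T=G\cup\psi(W'_T),\qquad K_T=\Sigma^*F_T\Sigma^*.$$

**Lemma 3 (Faithfulness).** *For $s,t\in B^*$, the pair $(\psi(s),\psi(\bar t))$ avoids $F_T$ if and only if $(s,\bar t)$ avoids $W'_T$.*

**Lemma 4 (Rigidity).** *If $W'_T$ is unavoidable, there is an $N$ with the following property. Whenever a factor of a word of $F_T$ is a shuffle of $u,v\in\Sigma^*$ with $|u|,|v|\ge N$, the pair $(u,v)$ produces a word of $F_T$ of length at most $N$.*

**Property 2 (Definability).** *One can compute from $T$ a DFA for $K_T$, and an $\exists^*\forall^*$ sentence with order, successor and letter predicates that defines $K_T$.*

These statements are proven in Appendix B. Lemma 4 is the central one, as it applies to arbitrary binary threads. Intuitively, unless a guard can be produced, one thread contains two adjacent runs $0^\lambda$. These runs measure every run of the other thread and force it to be correctly encoded. The second thread then does the same to the first.

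### 4.3 The main theorem

**Theorem 4.** *Let $T$ be a tile system.*

1. *If $T$ fails to tile some square, then $\Diamond K_T$ is recognizable.*
2. *If $T$ tiles the square of side $D$, then $\Diamond K_T$ has at least $D$ distinct rows.*

*Proof.* **1.** By Theorem 3 and Lemma 2, $W'_T$ is unavoidable. Let $N$ be given by Lemma 4. We check the assumption of Lemma 1 with $k=N+3$.

Let $xwy\in K_T$, where $w$ is a shuffle of $u$ and $v$, and fix an occurrence of a word of $F_T$ in $xwy$. Write $w=w'zw''$, where $z$ is the possibly empty part of $w$ that this occurrence covers. Split $u=u'u_0u''$ and $v=v'v_0v''$ accordingly, so that $z$ is a shuffle of $u_0$ and $v_0$.

If $\min(|u_0|,|v_0|)<N$, then $u'v'zu''v''$ is an $(N+3)$-shuffle of $u$ and $v$. Substituting it for $w$ leaves the occurrence intact.

Otherwise, by Lemma 4, $(u_0,v_0)$ produces some $f\in F_T$ with $|f|\le N$, and so does $(u,v)$. The same construction, applied to the factors that produce $f$, gives an $(N+3)$-shuffle containing $f$.

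**2.** Let $s\in A^D$ be given by Theorem 3. By Lemmas 2 and 3, for $1\le i,j\le D$,
$$\psi(\#s_i\#)\parallel\psi(\bar s_j)\in\Diamond K_T\iff i\le j.$$
The words $\psi(\bar s_j)$ therefore have pairwise distinct rows. ∎

## 5 Undecidability, Size and Termination

### 5.1 Checking a hypothesis

Checking a *given* PR is decidable, thanks to the expansion law of process algebra [12].

**Lemma 5.** *Given a PR with language $L$ and a DFA for $K$, one can decide whether $L=\Diamond K$.*

*Proof.* We claim that $L=\Diamond K$ if and only if $L\cap\Sigma^*=K$ **(i)** and, for all contexts $c$, letters $a,b$ and words $u,v$,
$$c[au\parallel bv]\in L\iff c[a(u\parallel bv)]\in L\ \text{ or }\ c[b(au\parallel v)]\in L.\qquad\textbf{(ii)}$$
The lift satisfies (i). It satisfies (ii) because a linearization places one of the two displayed events $a,b$ before the other.

Conversely, a pomset that is not a word has the form $c[au\parallel bv]$: take an innermost $\parallel$ in an $\varepsilon$-free term. The two pomsets on the right of (ii) have fewer incomparable pairs of events. By induction on this number, (i) and (ii) determine $L$.

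Condition (i) is an equality of regular word languages. Condition (ii) depends only on $a$, $b$, the states of $u$ and $v$, and the map that $c$ induces on states. All of these range over finite sets that can be computed by saturation. ∎

### 5.2 Consequences of the reduction

**Theorem 5.** *Deciding from a DFA for $K\subseteq\{0,1\}^*$ whether $\Diamond K$ is recognizable is r.e.-complete. Hardness holds for languages $\Sigma^*F\Sigma^*$ defined by $\exists^*\forall^*$ sentences with order and successor.*

*Moreover, let $\mathcal C$ be any class of context-free pomset languages that contains the recognizable ones. Then it is undecidable whether $\Diamond K\in\mathcal C$.*

*Proof.* Enumerating PRs and applying Lemma 5 shows that the problem is r.e. If $T$ fails to tile some square, $\Diamond K_T$ is recognizable by Theorem 4. Otherwise it has infinitely many rows, so by Property 1 it is neither recognizable nor context-free. We conclude with Theorem 2 and Property 2. ∎

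Two letters are necessary. Over one letter, membership in $\Diamond K$ depends only on the number of events, and the lift of a regular language is always recognizable.

**Theorem 6.** *There is no computable function $g$ such that every recognizable lift of the language of an $n$-state DFA over $\{0,1\}$ has a PR with at most $g(n)$ states.*

*Proof.* Assume that $g$ exists. Given $T$, compute a DFA for $K_T$, say with $n$ states, and let $D=g(n)+1$. If $T$ tiles the square of side $D$, then $\Diamond K_T$ has more than $g(n)$ rows and cannot be recognizable. By Theorem 4, $T$ then tiles every square. Testing a single square would thus decide the problem of Theorem 2. ∎

The $W$-method of [14] takes as input a bound on the difference in size between the target and the hypothesis. By Theorem 6, no algorithm can supply this bound for all recognizable lifts, even with full knowledge of the sequential system.

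**Corollary 1.** *From a DFA for $K$, one can construct a teacher that answers all membership and equivalence queries about $\Diamond K$. Whether $PL^\lambda$ terminates against this teacher is undecidable.*

*Proof.* Membership is decided by listing linearizations. Equivalence is decided by Lemma 5, and if it fails, a counterexample is found by enumeration. If $\Diamond K$ is recognizable, $PL^\lambda$ terminates [14]. Conversely, it only terminates after a positive equivalence query, which exhibits a PR for $\Diamond K$. Theorem 5 applies. ∎

## 6 Removing the Successor Relation

We write $\exists^*\forall^*[<]$ for the languages defined by $\exists^*\forall^*$ sentences with order and letter predicates only, and $\forall^*\exists^*[<]$ for their complements. We rely on the following effective characterization.

**Theorem 7 ([13], see also [5]).** *For a regular language $K$ with syntactic morphism $\eta$, the following are equivalent:*

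1. *$K\in\exists^*\forall^*[<]$.*
2. *$K$ is a finite union of monomials $\Sigma_0^*a_1\Sigma_1^*\cdots a_m\Sigma_m^*$, where $a_i\in\Sigma$ and $\Sigma_i\subseteq\Sigma$.*
3. *Whenever $\eta(w)$ is idempotent and $y$ uses only letters of $w$, $xwz\in K$ implies $xwywz\in K$.*

**Theorem 8.** *Let $K$ belong to $\exists^*\forall^*[<]$ or to $\forall^*\exists^*[<]$. Then $\Diamond K$ is recognizable if and only if $K\in\exists^*\forall^*[<]$. In particular, recognizability of the lift is decidable on both classes.*

*Proof.* The "if" direction follows the good behaviour of monomials under reordering, already exploited in [2,4]. Suppose that $xwy$ lies in a monomial with $m$ marked letters, where $w$ is a shuffle of $u$ and $v$. The marked letters cut $w$ into at most $m+1$ stretches. In each stretch, move the letters of $u$ before those of $v$. We stay in the monomial and obtain a $(2m+1)$-shuffle, so Lemma 1 applies.

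Conversely, let $K\in\forall^*\exists^*[<]$ have a recognizable lift. We check condition 3 of Theorem 7. Take $w,y$ as in that condition, with $xwz\in K$, and let $t=wyw$. The word $w^{|t|}$ is a shuffle of $t$ and some word $s$. As $\eta(w)$ is idempotent, $xw(s^n\parallel t^n)wz\in\Diamond K$ for every $n$.

Choose $n\ge1$ such that the state of $t^n$ is idempotent for the sequential product, and choose $j>|s|$. Then $xw(s^n\parallel t^{nj})wz\in\Diamond K$. In a linearization that lies in $K$, the $n|s|$ letters of $s^n$ cannot interrupt all $nj$ copies of $t$. Hence $xwy'\,wyw\,y''wz\in K$ for some $y',y''$ that use only letters of $w$. The complement of $K$ satisfies condition 3, so we may replace $wy'w$ and then $wy''w$ by $w$. Thus $xwywz\in K$. ∎

## 7 Conclusion and Further Developments

A finite sequential system determines a pomset language on which every query of the learner can be answered. Nevertheless, one can neither decide whether this language has a recognizer nor compute a bound on its size. The following questions remain open:

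**Closing the logical gap.** Theorems 5 and 8 do not settle the case of Boolean combinations of $\exists^*\forall^*[<]$ languages.

**Deciding tractability.** Amarilli and Paperman [2] conjectured that finding a linearization in a fixed regular language is always either in NL or NP-complete. Our reduction concerns recognizability, and does not determine whether tractability is decidable from a DFA.

## A Proof of Theorem 3

### A.1 From a tiling to an avoiding pair

**Lemma 6 (Consecutive mismatches).** *Let $i,j\ge1$, and consider the columns $(f_p(i+h),f_p(j+h))$ for $h\ge0$. Let $h<h'$ be consecutive mismatches with left entries $\alpha$ and $\alpha+1$, where $2\le\alpha\le p-3$, and let $n=\nu_p(j-i)$. Then $\nu_p(i+h)=n$ and $h'=h+p^n$.*

*Proof.* Since there is a mismatch, $i\neq j$. Let $\delta=f_p(j-i)$. Call an index $k$ *critical* if $p^n\mid i+k$, and then let $e(k)=(i+k)/p^n\bmod p$. Only critical indices can be mismatches. Successive critical indices are $p^n$ apart and have successive values of $e$.

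If $e(k)\ne0$, the left entry is $e(k)$. If moreover $e(k)\not\equiv-\delta$, the right entry is $e(k)+\delta$ modulo $p$, and $k$ is a mismatch. So every critical index strictly between $h$ and $h'$ has value $0$ or $-\delta$ **(i)**.

If $e(h)=0$, then (i) gives $e(h')\in\{1,2\}$, which contradicts $\alpha+1\ge3$. If $e(h')=0$, then (i) gives $e(h)\in\{p-1,p-2\}$, which contradicts $\alpha\le p-3$. Hence $e(h)=\alpha$ and $e(h')=\alpha+1$. By (i), $h'-h\le3p^n$, so $h'=h+p^n$. ∎

Let $\theta$ tile the square of side $D$, and let $s=X_1\cdots X_D$. This is well defined, as $\nu_p(i)<D$ for $1\le i\le D$. We show that $(s,\bar s)$ avoids $W_T$. By symmetry, we may ignore the duals. No word of (W1) is produced, by definition of $X_i$.

A $q$-comparison produced by $(s,\bar s)$ starts at some position $i$ of $s$ and, because of the clock, at some position $qj$ of $\bar s$. By multiplicativity, the $p$-column of block $h$ is $(f_p(i+h),f_p(j+h))$.

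**(W2).** Suppose that four consecutive mismatches have columns $(\alpha+r,e_r)$ with $2\le\alpha\le p-5$. By Lemma 6, they occur at indices $h+rp^n$, where $p^n$ divides both $i+h$ and $j-i$. Write $j+h=ep^n$. Then $e_r=f_p(e+r)$, so the $e_r$ form a $p$-progression.

**(W3).** If the comparison is $p$-level, we apply Lemma 6 twice, the second time with $i$ and $j$ exchanged. This gives $\nu_p(i)=\nu_p(j-i)=\nu_p(j)$. If this holds for both primes, positions $i$ and $qj$ store tiles that are adjacent in the direction of $C_q$. These tiles are compatible. ∎

### A.2 From avoiding pairs to tilings

Assume that $W_T$ is not unavoidable. By compactness, there are $x,y\in A^{\mathbb Z}$ such that $(x,\bar y)$ avoids $W_T$. As $W_T$ is closed under duality, $x$ and $y$ play symmetric roles. We show that $T$ tiles every square.

Call $\xi\in\mathbb Z$ a *$p$-origin of depth $n$* of $x$ if $\kappa(x_i)\equiv i-\xi\pmod p$ for all $i$, and
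$$d_p(x_i)=f_p(i-\xi)\quad\text{for all }i\not\equiv\xi\pmod{p^n}.$$
This property depends only on $\xi$ modulo $p^n$.

**Lemma 7 (Forced digits).** *Both $x$ and $y$ have $p$-origins of every depth $n\ge1$.*

*Proof.* We proceed by induction on $n$.

**Base case.** Depth $1$ follows from (W1).

**Inductive case.** Let $\xi$ and $\zeta$ be origins of depth $n$ of $x$ and $y$. Let $Y_k=d_p(y_{\zeta+kp^n})$ be the digits of $y$ that are not yet determined. Fix $k$. There are $p-6\ge5$ integers $\alpha$ in $[2,p-5]$, so one of them satisfies $\alpha+r\ne Y_{k+r}$ for $r=0,\dots,3$.

Consider the $p$-comparison with $3p^{n-1}+1$ blocks that starts at position $\xi+\alpha p^{n-1}$ of $x$ and position $\zeta+kp^n$ of $\bar y$. Since $0<\alpha p^{n-1}+h<p^n$, the $p$-column of block $h$ is
$$\big(f_p(\alpha p^{n-1}+h),\ d_p(y_{\zeta+kp^n+ph})\big).$$
If $p^{n-1}\nmid h$, both entries equal $f_p(h)$. If $h=rp^{n-1}$, the column is the mismatch $(\alpha+r,Y_{k+r})$. By (W2), $(Y_k,\dots,Y_{k+3})$ is a $p$-progression. In other words, there is a residue $\mu_k$ modulo $p$ such that $Y_m\equiv m-\mu_k$ for all $m\in[k,k+3]$ with $m\not\equiv\mu_k$.

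One of $k+1,k+2,k+3$ is congruent to neither $\mu_k$ nor $\mu_{k+1}$, so $\mu_k\equiv\mu_{k+1}$. All these residues thus equal some $\mu$, and $\zeta+\mu p^n$ is an origin of depth $n+1$ of $y$. The argument for $x$ is symmetric. ∎

Fix $D$. By the Chinese remainder theorem, we can shift $x$ and $y$ independently so that $0$ is an origin of depth $D$ of both words, for both primes.

For $0\le m,n<D$, use the same theorem to choose a positive integer $k(m,n)$ with $\nu_{11}=m$ and $\nu_{13}=n$, on which $f_{11}$ and $f_{13}$ both equal $6$ if $m+n$ is even, and $8$ if it is odd. Let $\theta(m,n)$ be the tile at position $k(m,n)$ of $x$ in the even case, and of $y$ in the odd case.

Consider a cell and its next neighbour in the direction of $C_q$. Their tiles are read in different words, at positions $i$ and $qj$ such that $\nu_p(i)=\nu_p(j)$ for both $p$. Take the $q$-comparison with $13^D$ blocks that starts at these positions. Its first $p$-column $(\alpha,\beta)=(f_p(i),f_p(j))$ is:

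| Parity of the first cell | $p=q$ | $p=11$, $q=13$ | $p=13$, $q=11$ |
|---|---|---|---|
| even | $(6,8)$ | $(6,4)$ | $(6,9)$ |
| odd | $(8,6)$ | $(8,3)$ | $(8,10)$ |

In every case, $\alpha\ne\beta$ and $2\le\alpha,\beta\le p-3$.

Let $\nu=\nu_p(i)$. For $0\le h\le p^\nu$, we have $\nu_p(i+h)\le\nu_p(i)<D$ and $\nu_p(q(j+h))\le\nu_p(qj)<D$. So block $h$ has column $(f_p(i+h),f_p(j+h))$. This column is $(f_p(h),f_p(h))$ for $0<h<p^\nu$, and $(\alpha+1,\beta+1)$ for $h=p^\nu$.

The comparison is therefore $p$-level for both primes. By (W3), the two tiles are compatible. Hence $\theta$ tiles the square of side $D$. ∎

## B Properties of the Binary Encoding

A *run* of a binary word is a maximal block of equal letters. We write $g^\circ$ for the word $g$ without its first and last letters, with $g^\circ=\varepsilon$ if $|g|\le2$.

### B.1 Proof of Lemma 3

If $(s,\bar t)$ produces $w\in W'_T$, then $(\psi(s),\psi(\bar t))$ produces $\psi(w)\in F_T$.

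For the converse, let $x=\psi(s)$ and $y=\psi(\bar t)$. Let $(x,y)$ produce a word $z$, and fix the thread from which each letter of $z$ comes. The word $y$ has no factor $00$. So a run of zeros of $z$ takes at most one letter from $y$, and takes the others from a single run of $x$, of length at most $\lambda$ **(i)**. The dual statement holds for runs of ones.

**Decoding.** Assume that $z=\varphi(g)$ with $g\in(\Gamma\cup\bar\Gamma)^*$, and let $g_1$ and $\bar g_2$ be the projections of $g$ on $\Gamma$ and $\bar\Gamma$. We prove that $g_1^\circ$ is a factor of $\mathrm{pad}(s)$, and $g_2^\circ$ a factor of $\mathrm{pad}(t)$ **(ii)**.

Each letter $\gamma$ of $g_1$ gives a *long* run of zeros in $z$, of length $\ell(\gamma)$ or $\ell(\gamma)+1$. By (i), more than $\lambda/2$ of its letters come from one run of $x$. Two long runs of zeros thus use different runs of $x$, and a $1$ from $x$ lies between them. Dually, a $0$ from $y$ lies between any two long runs of ones.

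A zero of $z$ outside the long runs either ends $z$, or is the only letter between two long runs of ones. In the latter case it comes from $y$. So, between two successive long runs of zeros, $x$ contributes at least one letter, and only ones.

It follows that the long runs of zeros other than the first and last contain complete, successive runs of $x$. Suppose that the long run of $\gamma$ contains the run of $x$ that encodes $\gamma'$. By (i), its length lies in both $\{\ell(\gamma),\ell(\gamma)+1\}$ and $\{\ell(\gamma'),\ell(\gamma')+1\}$. The values of $\ell$ are even, so $\gamma=\gamma'$. This proves (ii) for $g_1$, and the case of $g_2$ is dual.

**No guard is produced.** By duality, it suffices to consider the listed guards.

- (G1) is excluded by (i).
- If $z=0^{\lambda+1}1^{j+1}0^{\lambda+1}$, then by (i) each outer run takes $\lambda$ letters from $x$ and one from $y$. So $x$ contributes $0^\lambda10^\lambda$ and $y$ contributes $01^j0$. Hence $j\in\ell(\Gamma)$, which excludes (G2).
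- (G3) is excluded by (ii), as $\mathrm{pad}(s)$ has no factor $\flat^8$ and no factor in $B\flat^jB$ with $j\le6$.

**Conclusion.** If $z\in F_T$, then $z=\varphi(\mathrm{pad}(w))$ for some $w\in W'_T$. Let $s'$ and $\bar t'$ be the projections of $w$. By (ii), $\mathrm{pad}(s')^\circ$ is a factor of $\mathrm{pad}(s)$. Erasing $\flat$ shows that $s'$ is a factor of $s$. Likewise, $t'$ is a factor of $t$. So $(s,\bar t)$ produces $w$. ∎

### B.2 Proof of Lemma 4

Let $n$ be a threshold for $W'_T$. We take $N$ sufficiently large in terms of $n$ and $\lambda$, and in particular larger than the length of every guard. Let $z$ be a factor of a word of $F_T$ that is a shuffle of $u$ and $v$, with $|u|,|v|\ge N$. If $(u,v)$ produces a guard, we are done, so assume that it does not.

For $N$ large, $z$ contains a whole code word. By duality, we may assume that it contains $z_0=(0^\lambda1)^50^\lambda$.

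**One thread contains $0^\lambda10^\lambda$.** Let $\rho(u)$ and $\rho(v)$ be the lengths of the longest runs of zeros in $u$ and $v$. By (G1), $\rho(u)+\rho(v)\le\lambda+1$.

Up to exchanging the threads, some $1$ of $z_0$ comes from $u$. The $2\lambda$ zeros around it come from at most two runs of $u$ and one run of $v$. Thus
$$2\lambda\le2\rho(u)+\rho(v)\le\rho(u)+\lambda+1,$$
so $\rho(u)\ge\lambda-1$ and $\rho(v)\le2$. If some $1$ of $z_0$ came from $v$, the same computation would give $\rho(v)\ge\lambda-1>2$. Hence $v$ contributes only zeros to $z_0$, and at most two of them. As $z_0$ has three disjoint factors $0^\lambda10^\lambda$, one of them comes entirely from $u$.

**The other thread is correctly encoded.** Since $u$ contains $0^\lambda10^\lambda$, the word $v$ has none of the following factors:

- $00$, which would produce (G1);
- $1^{\lambda+1}$, which would produce the dual of (G1);
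- $01^j0$ with $1\le j\le\lambda$ and $j\notin\ell(\Gamma)$, which would produce (G2).

Therefore $v=1^i0\,\varphi(\bar g)\,1^{i'}$ for some $i,i'\le\lambda$ and $g\in\Gamma^*$. By the dual of (G3), $g^\circ$ has no factor $\flat^8$, and any two successive letters of $B$ in $g^\circ$ are separated by exactly seven letters $\flat$. For $N$ large, $g^\circ$ has at least $n+2$ letters in $B$. So $v$ contains $\psi(\bar t)$ for some $t\in B^n$.

**So is the first thread.** In particular, $v$ contains $1^\lambda01^\lambda$. The dual of the previous step, with the threads exchanged, shows that $u$ contains $\psi(s)$ for some $s\in B^n$.

By the choice of $n$, $(s,\bar t)$ produces some $w\in W'_T$, and $|w|\le2n$. Then $(u,v)$ produces $\psi(w)\in F_T$, whose length is at most $16n(\lambda+1)\le N$. ∎

### B.3 Proof of Property 2

Each of (W2) and (W3) singles out at most four blocks. The remaining blocks are only required not to be mismatches for certain primes, depending on the gap in which they lie. Hence $W'_T$ is, effectively, a finite union of products of words and of languages $E^*$, where $E$ or its dual is a subset of $A\bar A^r$ for some $r\in\{0,1,11,13\}$. This yields a regular expression, and so a DFA, for $K_T$.

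In a product of code words, each code word has exactly one run of length strictly between $1$ and $\lambda$. This run lies strictly inside the code word and identifies it. Code words therefore occur in such a product only at their intended positions. The same holds for the words of $\psi(E)$ within a product of such words, since the first letter of a word of $E$ is its only unbarred letter, or its only barred one.

So a non-empty word belongs to $\psi(E)^*$ if and only if it begins with a word of $\psi(E)$, and every occurrence of a word of $\psi(E)$ either ends it or is immediately followed by another. Apart from finitely many short words, this amounts to finite lists of forbidden prefixes, factors and suffixes, which a universal formula with successor expresses.

A sentence for $K_T$ thus quantifies existentially over the boundaries of the factors in one of finitely many products, and checks each factor with a universal formula relativized to its interval. It has the form $\exists^*\forall^*$. ∎
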